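# Learning Descendant Sets from Noisy Perturbation Screens: A Square-Root Threshold for Selective Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective conformal prediction under interventions requires knowing which interventions affect which targets, but a perturbation screen supplies only one unreliable test per pair. We determine when causal structure allows these tests to correct one another. Consider $n$ interventions on an unknown DAG with $p$ genes and bounded in-degree. Each gene is affected by at most $k$ interventions, and the tests err independently at fixed, known rates. We give a polynomial-time algorithm that mislabels $o(k)$ interventions per gene, on average, once $k$ exceeds $\sqrt n$ by a polylogarithmic factor. No condition is placed on depth, out-degree or overlap of descendant sets. For $k\le n^{1/2-\gamma}$, the planted clique conjecture implies that in the worst case no efficient method yields cleaner calibration sets than the raw tests, although exhaustive search succeeds for $k\gg\log p$. The algorithm extends to Gaussian measurements with unequal effect sizes. It also gives finite-sample valid prediction intervals without an externally supplied contamination bound.

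## 1 Introduction

Conformal prediction turns the residuals of any predictor into prediction intervals, which are valid when calibration and test residuals are exchangeable (Vovk et al., 2005). Data collected under many interventions are usually exchangeable only in part. Asiaee, Aryan and Long (2026) proposed calibrating each target on the interventions that leave it unaffected. They bounded the coverage lost when a fraction $\delta$ of the chosen interventions does affect the target. What remains is to learn the descendant labels well enough to make $\delta$ small.

**Motivating application: shallow perturbation screens.** A genome-scale screen spreads its cells over thousands of perturbations (Replogle et al., 2022), so each differential-expression test is unreliable. The true labels, however, form the reachability relation of a single graph. Asiaee et al. observe that this should let interventions share information, and they propose intersecting affected sets. That estimator only deletes calls, so it misses at least as many descendants as the raw tests, however large the screen. Their coverage correction also takes a bound on $\delta$ as an input.

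We ask whether more interventions can replace more cells per intervention. With the accuracy of each test held fixed, can the contamination be driven to zero, and can this be done efficiently?

**Contributions.**

1. **Efficient recovery on every graph of bounded in-degree.** Our algorithm has vanishing relative error when $k\ge\sqrt n\,\mathrm{polylog}(p)$. With no restriction on $k$, it mislabels at most a fraction $n^{-1/10}\mathrm{polylog}(p)$ of all pairs.
2. **A matching threshold.** For $k\le n^{1/2-\gamma}$, no polynomial-time method reduces worst-case contamination below that of the raw tests, assuming the planted clique conjecture. Without computational constraints the threshold is logarithmic.
3. **Calibration without an oracle.** The label errors can be bounded from the screen itself. The resulting interval lies between two oracle intervals, even when the scores and the tests come from the same cells.

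**Organization.** Section 2 reviews earlier work. Sections 3 and 4 give the model and the objective. Section 5 states the threshold, Section 6 the algorithms, and Section 7 their recovery conditions. Section 8 concludes. The Supplementary Material contains the proofs.

## 2 Related Work

**Conformal prediction with contaminated calibration data.** Clarkson et al. (2024) and Sesia et al. (2025) adjust conformal thresholds for contamination and label noise. Asiaee et al. (2026) treat contamination caused by a wrongly estimated causal stratum. We study how much of that contamination can be removed.

**Descendant relations from interventions.** Wagner (2001) reconstructs a gene network from exact descendant sets, and Kocaoglu et al. (2017) design experiments that identify ancestral relations. Finite-sample analyses, such as Bello and Honorio (2018) and Panayiotou and Şimşek (2026), repeat each intervention until the individual tests are reliable. Here a constant fraction of the tests stays wrong.

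**Nested effects models.** Markowetz et al. (2005) introduced transitively closed networks observed through independent calls with fixed false-positive and false-negative rates. We use their noise model. Tresch and Markowetz (2008) prove identifiability and develop likelihood-based search. We know of no earlier polynomial-time guarantee of vanishing error, at a fixed noise level, for all graphs of bounded in-degree.

**Denoising orders and signals on graphs.** A total order can be approximately recovered from one noisy comparison per pair (Braverman and Mossel, 2008; Kunisky et al., 2024). Detection of paths (Arias-Castro et al., 2008) and denoising of signals with small undirected cuts (Padilla et al., 2018) assume a known graph. Hoffmann and Caramanis (2019) learn graphs from cascades whose times are noisy but whose infection statuses are exact. In our problem the graph is unknown and the statuses are noisy. A descendant set may also have very many incoming edges, so its undirected cut need not be small.

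**Techniques we borrow.** Multiplicative tolls come from online routing (Awerbuch et al., 1993), and exhaustive search over small parent sets from Boolean network identification (Akutsu et al., 1999). Splitting an observation into weaker independent copies is a form of the cloning of Brennan et al. (2019). Our Gaussian extension uses the Fourier method of Jin (2008). Planted clique reductions in statistics go back to Berthet and Rigollet (2013) and Ma and Wu (2015).

## 3 Noisy Screens and Selective Calibration

Let $G$ be an unknown DAG on $[p]$, with $p\ge2$. A set $\mathcal A$ of $n\le p$ genes is perturbed, one gene at a time. For $a\in\mathcal A$ and $i\in[p]$, put $Z_{a,i}=1$ if $i=a$ or $i$ is a descendant of $a$, and $Z_{a,i}=0$ otherwise. Write $k_i=\sum_aZ_{a,i}$ and $\pi_i=k_i/n$.

**Assumption 1 (Few regulators).** $G$ belongs to the class $\mathcal G(d,k)$ of DAGs with in-degree at most $d$ and $\max_ik_i\le k$, where $d\ge1$ and $1\le k\le n$. We write $\pi=k/n$.

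Taking $k=n$ leaves only the degree bound. Some such bound is necessary, because bipartite graphs can give the unperturbed genes arbitrary labels.

**Assumption 2 (Noisy tests).** We observe independent calls $Y_{a,i}\sim\mathrm{Bernoulli}(q_{Z_{a,i}})$, where $0<q_0<q_1<1$ are known.

Throughout,
$$\sigma=\frac1{q_1-q_0},\qquad \rho=\frac{1-q_1}{1-q_0},\qquad L=\lceil\log_2(4p)\rceil .$$
Assumption 2 is stronger than the marginal error bounds of Asiaee et al. (2026); Section 7 allows unequal power. We need neither their upstream-diversity condition nor correct identification of upstream interventions.

The last assumption is theirs, and is used only for prediction intervals.

**Assumption 3 (Exchangeable safe scores).** For a target $i$ and a test intervention that does not affect it, the test nonconformity score is exchangeable with the scores $\{R_i^{(a)}:Z_{a,i}=0\}$. The other scores are arbitrary.

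There are $m_i=n-k_i$ safe scores. The oracle interval $C_i^{\mathrm{or}}(\alpha)$ uses the $\lfloor\alpha(m_i+1)\rfloor$-th largest of them as its threshold, and has coverage at least $1-\alpha$. Throughout, a nonpositive rank means an infinite threshold.

## 4 The Partial Learning Objective

An estimate $\widehat Z\in\{0,1\}^{n\times p}$ selects the calibration set $\{a:\widehat Z_{a,i}=0\}$ for target $i$. Let $n_i$ be its size and $\delta_i$ the fraction of its members that affect $i$, with $\delta_i=0$ for an empty set. Define
$$e_i=\sum_a|\widehat Z_{a,i}-Z_{a,i}|,\qquad \mathrm{err}(\widehat Z)=\frac1{np}\sum_i\mathbb E\,e_i .$$
If $\pi\le1/2$, then either $e_i>n/4$ or $n_i\ge n/4$. In both cases $\delta_i\le4e_i/n$. The average expected contamination is therefore at most $4\,\mathrm{err}(\widehat Z)$.

There are two baselines. Pooling, $\widehat Z=0$, has $\delta_i=\pi_i$ and error at most $\pi$. The raw tests, $\widehat Z=Y$, have contamination about $\rho\pi_i$ when $\pi$ is small. Our goal is error $o(\pi)$.

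**Example 1 (Why we do not recover the graph).** Arrange $k$ perturbed genes in a directed path, and give each unperturbed gene one parent on that path. Moving a parent by one step changes a single entry of $Z$. Every estimator therefore misplaces a constant fraction of these edges in the worst case, however large the screen. The labels can nevertheless be recovered.

## 5 A Square-Root Threshold for Descendant Recovery

### 5.1 Main theorems

**Theorem 1 (Efficient recovery).** Under Assumptions 1 and 2, the randomized algorithm of Section 6 uses $O_d(p^{d+2}\log^2p)$ arithmetic operations and satisfies
$$\mathrm{err}(\widehat Z)\le C_d\,\pi\left(\frac{\sigma^{d+11}L^{d+22}\sqrt n}{k}\right)^{1/5},$$
where $C_d$ depends only on $d$.

For the converse we use the planted clique conjecture (see Brennan et al., 2018) in the following form. Fix $q\in(0,1)$ and $\gamma>0$. For $k\le n^{1/2-\gamma}$, polynomial-size circuits have advantage $o(1)$ in distinguishing $G(n,q)$ from the same graph with a uniformly placed $k$-clique.

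**Theorem 2 (No improvement below the threshold).** Fix $q_0,q_1$. Let $p\ge3n$ and $n,k\to\infty$. Suppose that either

- (i) $k\le\log n/\log(q_1/q_0)$, and $\widehat Z$ is any estimator; or
- (ii) $k\le n^{1/2-\gamma}$ for a fixed $\gamma>0$, $p\le n^{O(1)}$, $\widehat Z$ runs in randomized polynomial time, and the planted clique conjecture holds at density $q_0/q_1$.

Then there is $G\in\mathcal G(2,k)$ with $\sum_ik_i\ge kp/6$ for which
$$\mathbb E\sum_in_i\delta_i\ \ge\ \rho\,\mathbb E\sum_in_i\pi_i-o(kp).\tag{1}$$
In particular, $\mathrm{err}(\widehat Z)\ge(\rho/6-o(1))\pi$.

The raw tests attain (1) with equality. On these graphs, a method that retains a constant fraction of the calibration data cannot improve on their contamination even by a constant factor.

**Theorem 3 (Exhaustive search).** Let $\widehat Z$ maximize $\sum_{a,i}Z'_{a,i}\big(Y_{a,i}-\frac{q_0+q_1}2\big)$ over descendant matrices $Z'$ of DAGs with in-degree at most $d$. Under Assumptions 1 and 2,
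$$\mathrm{err}(\widehat Z)\le 2\sigma^2(d\log p+1)/n .$$

**Remark 1 (Three regimes).** Fix $d\ge2$ and the noise rates, and let $3n\le p\le n^{O(1)}$.

| Interventions per target | Is error $o(\pi)$ attainable on all of $\mathcal G(d,k)$? |
|---|---|
| $1\ll k\lesssim\log n$ | No |
| $\log n\ll k\le n^{1/2-\gamma}$ | Yes, but not in polynomial time under the conjecture |
| $k\gg\sqrt n\,(\log n)^{d+22}$ | Yes, in polynomial time |

### 5.2 Prediction intervals

**Corollary 1 (Selective calibration without an oracle).** Let Assumptions 2 and 3 hold, and fix $\alpha,\eta\in(0,1)$. Together with $\widehat Z$, one can compute integers $\hat e_i\ge0$ with the following property. Let $C_i$ use the $(\lfloor\alpha(n_i+1)\rfloor-2\hat e_i)$-th largest selected score as its threshold. For every graph and every target $i$, with probability at least $1-\eta$,
$$C_i^{\mathrm{or}}(\alpha)\subseteq C_i\subseteq C_i^{\mathrm{or}}\Big(\alpha-\frac{4\hat e_i}{m_i+1}\Big).$$
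Hence $C_i$ has coverage at least $1-\alpha-\eta$. Moreover,
$$\frac1{np}\sum_i\mathbb E\,\hat e_i\le\mathrm{err}(\widehat Z)+O\Big(\sigma L\sqrt{\log(2/\eta)/n}\Big).$$

The scores may depend on the calls in any way. Assumption 1 affects only the width of the interval, through Theorem 1.

## 6 Algorithms

Call $(a,i)$ a *fault* of a DAG $H$ if
$$Z_{a,i}\ne\max_{j\in\mathrm{pa}_H(i)}Z_{a,j},\qquad\text{where }\max\emptyset=0 .$$
The faults of $G$ are the pairs $(a,a)$. We first find a surrogate graph $H$ with few faults, and then use it to decode each row of $Z$.

Both steps work with readouts. Matrices $V^1,V^2,\dots$ are *$(\tau,b)$-readouts*, with $\tau\ge1$, if conditionally on the earlier matrices the entries of each $V^r$ are independent, lie in $[-\tau,\tau]$, and have means in $[(1-b)Z_{a,i},Z_{a,i}]$. Proposition 1 produces $L$ readouts from the single screen, with $\tau=2\sigma L$ and $b=0$.

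### 6.1 A surrogate graph from local consistency

For $i\notin J$, define the multilinear polynomial
$$\phi_{i,J}(z)=1-z_i+(2z_i-1)\prod_{j\in J}(1-z_j).$$
On binary vectors it is the indicator of $z_i\ne\max_{j\in J}z_j$.

> **Algorithm 1 (Surrogate graph).** The input is one readout $V$. Start with no gene placed, and repeat $p$ times:
> 1. Among unplaced genes $i$ and sets $J$ of at most $d$ placed genes, minimize $\sum_a\phi_{i,J}(V_{a,\cdot})$.
> 2. Place the minimizing $i$ and set $\mathrm{pa}_H(i)=J$.

The output has roughly $\sqrt n$ faults per gene. This is the source of the threshold.

### 6.2 Descendant discovery by probing with tolls

Reachability in $H$ can be a very poor estimate of $Z$, because one wrong edge may lead into an enormous set of non-descendants. We could test each reachable set by averaging its calls, but that same edge may spoil all of these tests. We therefore charge a toll for passing through a vertex, and raise it with use. Each fault can then spoil only a limited number of tests.

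Every vertex $v$ has a toll $\ell_v$. The cost of a directed path in $H$ is the sum of the tolls after its first vertex. Let $\mathrm{Reach}(u)$ be the set of vertices reachable from $u$ at cost at most $1$, including $u$. Each vertex $u$ holds $1+\mathrm{outdeg}_H(u)$ *probes*. Probes are always processed in the same fixed order.

Given a tolerance $\theta$, put $\nu=16\tau^2L$ and $t_h=\sqrt{\nu/h}$. Let $K$ be the smallest power of two that is at least $256\nu$.

> **Algorithm 2 (Decoding intervention $a$).** Start with $U=[p]$, all tolls equal to $1/p$, and all probes live.
>
> *Subroutine* $\mathrm{Test}(h)$.
> 1. For each live probe in turn, let $u$ be its vertex and record $A=U\cap\mathrm{Reach}(u)$. If $|A|\ge h$, call the probe *active* and *route* it as follows. Choose a cheapest path from $u$ to each member of $A$. Let $f(v)$ be the fraction of these paths that contain $v$ after their first vertex. Multiply each $\ell_v$ by $1+\theta^2f(v)$.
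> 2. Take row $a$ of the next readout. *Reject* each active probe for which the average of this row over $A$ is below $1-\theta-b-t_h$. A rejected probe is no longer live.
>
> *Screening.* Run $\mathrm{Test}(K)$.
>
> *Rounds.* For each power of two $h\in[K,p]$, in decreasing order, run $\mathrm{Test}(h)$. Then, for each surviving active probe in turn, replace $U$ by $U\setminus A$ if $|A\cap U|\ge h$.
>
> *Output* $\widehat Z_{a,i}=\mathbf 1\{i\notin U\}$.

The algorithm uses at most $L-2$ readouts. Screening removes most probes that are unrelated to intervention $a$. This makes the final error proportional to $\pi$.

## 7 Recovery Conditions

**Proposition 1 (Readouts from one screen).** From one $(\sigma,b)$-readout, one can generate a sequence of $L$ readouts with parameters $(2\sigma L,2b)$.

**Proposition 2 (The surrogate has few faults).** Suppose that $\max_ik_i\le k$, and that some DAG of in-degree at most $d$ has at most $\sqrt n$ faults at each gene. Run Algorithm 1 on a $(\tau,b)$-readout. With probability at least $1-1/p$, its output has at most $\epsilon n$ faults at each gene, where
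$$\epsilon=n^{-1/2}+2(d+1)b\pi+6(1+\tau)^{d+1}\sqrt{2(d+2)L/n}.$$

**Proposition 3 (Decoding tolerates arbitrary faults).** Suppose that $\max_ik_i\le k$. Let $H$ be a DAG of in-degree at most $d$ with at most $\epsilon np$ faults, where $\epsilon\ge1/p$. Set $\theta=(\epsilon/\pi)^{1/5}$ and assume $\theta,b\le1/16$. Run Algorithm 2 on every row, using $(\tau,b)$-readouts. With probability at least $1-1/p$,
$$\sum_ie_i\le C\,kp\,\big(b+d\tau^2L^2\theta\big),$$
where $C$ is an absolute constant.

**Remark 2 (Departures from the model).** These propositions hold for any binary matrix $Z$ that meets their hypotheses, and neither algorithm uses the identity of the perturbed gene. Theorem 1 therefore covers unknown targets, combinatorial perturbations, off-target effects and path cancellations, provided they cause at most $\sqrt n$ faults per gene.

Because readouts may be biased, the method also handles effects of unequal size and sign.

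**Theorem 4 (Unequal effects).** Replace Assumption 2 by independent observations $N(\mu_a,\Sigma_a)$ in $\mathbb R^p$, one per intervention, with known $\Sigma_a\preceq I$. Suppose that $\mu_{a,i}=0$ when $Z_{a,i}=0$, and $|\mu_{a,i}|\ge\Delta$ otherwise. Fix $d$ and $\Delta,\gamma>0$. Let Assumption 1 hold with $k\ge n^{1/2+\gamma}$ and $p\le n^{O(1)}$. Then, for some $c>0$ and all large $n$, a polynomial-time estimator satisfies
$$\mathrm{err}(\widehat Z)\le\pi\exp\big(-c(\log n)^{1/4}\big).$$

A fixed $\Delta$ corresponds to a fixed number of cells per intervention.

## 8 Conclusion

On graphs of bounded in-degree, unreliable tests can correct one another even when the graph cannot be recovered. Assuming the planted clique conjecture, efficient correction begins when targets are affected by about $\sqrt n$ of the $n$ interventions. The logarithmic factors in Theorem 1 make its bound uninformative at present screen sizes, and we report no experiments. Appendix F lists what remains open.

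# Supplementary Material

## A Proof of Theorem 1

We use Propositions 1–3, which are proved in Appendix D.

The matrix $\sigma(Y-q_0)$ is a $(\sigma,0)$-readout. Proposition 1 gives $L$ readouts with $\tau=2\sigma L$ and $b=0$. Run Algorithm 1 on the first, and reserve the last for Corollary 1. The quantity $\epsilon$ of Proposition 2 satisfies
$$1/p\le\epsilon\le C_d\,\sigma^{d+1}L^{d+3/2}n^{-1/2}.$$

Put $\theta=(\epsilon/\pi)^{1/5}$. If $\theta>1/16$, output $\widehat Z=0$, whose error is at most $\pi\le16\theta\pi$. Otherwise run Algorithm 2. Proposition 3, applied conditionally on the first readout, gives
$$\mathrm{err}(\widehat Z)\le C_d\,\sigma^2L^4\theta\pi+2/p .$$
The last term is absorbed, since $\theta\pi\ge n^{-9/10}\ge1/p$. Substituting the bound on $\epsilon$ gives the stated rate.

Algorithm 1 computes at most $p^{d+1}$ sums of length $n$ and scans them $p$ times. Algorithm 2 performs $O_d(pL)$ shortest-path computations per row. This gives the running time. ∎

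## B Proofs of Theorems 2 and 3

### Proof of Theorem 2

**Step 1 (A random DAG).** A *module* consists of distinct interventions $a_1,\dots,a_{k-1}$ and distinct unperturbed genes $g_1,\dots,g_{k-1}$, with edges $a_j\to g_j$ and $g_j\to g_{j+1}$. Then $a_j$ affects $g_l$ exactly when $j\le l$. Call these $\binom k2$ pairs the pairs of the module.

Draw $T=1+\lfloor(p-2n)/(k-1)\rfloor$ modules. Their intervention tuples are independent and uniform, and their gene tuples are uniform subject to being disjoint. The modules are exchangeable, and the resulting DAG lies in $\mathcal G(2,k)$. The total number of module pairs, $N=T\binom k2$, satisfies $kp/6\le N\le kp$. The first $T-1$ modules leave at least $n$ unperturbed genes unused.

**Step 2 (Embedding a graph).** Put $q=q_0/q_1$. Given a graph $\Gamma$ on $[n]$, draw the following:

- the first $T-1$ modules;
- a uniform bijection $r:[n]\to\mathcal A$;
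- a uniform injection $c$ from $[n]$ into the unused unperturbed genes;
- a uniform linear order $\prec$ on $[n]$, conditioned on $1\prec2$.

For $u\prec v$, let $Y_{r(u),c(v)}$ be the indicator of $\{u,v\}\in\Gamma$ times an independent $\mathrm{Bernoulli}(q_1)$ variable. Generate all other calls from the DAG with $T-1$ modules. Mark the pair $(a,g)=(r(1),c(2))$.

We compare two laws for $\Gamma$. Under $P$, it is $G(n,q)$ with a clique planted on $1$, $2$ and $k-2$ other uniformly chosen vertices. Write the clique as $v_1\prec\dots\prec v_k$. Then $a_j=r(v_j)$ and $g_j=c(v_{j+1})$ form a $T$-th module with the correct conditional law. Since $qq_1=q_0$, the calls follow Assumption 2 for the DAG with all $T$ modules. Given this DAG and the calls, $(a,g)$ is a uniform pair of the last module.

Under $Q$, the graph is $G(n,q)$ with only the edge $\{1,2\}$ forced. The calls then follow the DAG with $T-1$ modules, except that $Y_{a,g}\sim\mathrm{Bernoulli}(q_1)$.

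**Step 3 ($P$ and $Q$ are indistinguishable).** Let $D$ be the set of common neighbors of $1$ and $2$. The likelihood ratio of the edges touching $\{1,2\}$ depends only on $|D|$. This size has law $k-2+\mathrm{Bin}(n-k,q^2)$ under $P$ and $\mathrm{Bin}(n-2,q^2)$ under $Q$. Both are mixtures of shifts of $\mathrm{Bin}(n-k,q^2)$ by at most $k$, so their total variation distance is $O(k/\sqrt n)=o(1)$. Also $|D|\ge q^2n/2$ with probability $1-o(1)$.

Condition on the edges touching $\{1,2\}$. The two laws now differ only in that $P$ plants a uniform $(k-2)$-clique in the $G(|D|,q)$ graph on $D$. In case (ii), the conjecture says that efficient tests have advantage $o(1)$.

In case (i), $q^{-k}\le n$. Two independent placements of the clique share exactly $j$ vertices with probability at most $(k^2/|D|)^j$. Hence the conditional $\chi^2$-divergence is at most
$$\sum_{j=2}^k\Big(\frac{k^2}{|D|}\Big)^jq^{-\binom j2}\le\sum_{j\ge2}\Big(\frac{k^2\sqrt n}{|D|}\Big)^j=o(1),$$
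and all tests have advantage $o(1)$.

In either case, each of the statistics $\mathbf 1\{\widehat Z_{a,g}=0\}$ and $n_g/n$ has the same expectation under $P$ and $Q$, up to $o(1)$.

**Step 4 (Comparison under $Q$).** Let $\Lambda(1)=q_1/q_0$ and $\Lambda(0)=\rho$, so that $\Lambda\ge\rho$. Under $Q$, given the calls, the $T-1$ modules and $g$, the posterior probability that $a=a'$ is proportional to $\Lambda(Y_{a',g})$. The normalizing sum is $n(1+o_Q(1))$ by the law of large numbers. Therefore
$$Q(\widehat Z_{a,g}=0)\ge\rho\,\mathbb E_Q[n_g/n]-o(1).$$

**Step 5 (Conclusion).** By Step 3, the same inequality holds under $P$. Exchangeability of the modules gives
$$N\,P(\widehat Z_{a,g}=0)=\mathbb E\sum_in_i\delta_i,\qquad N\,\mathbb E_P[n_g/n]=\mathbb E\sum_in_i\pi_i,$$
where the sums run over module genes. The remaining genes contribute at most $n=o(kp)$ to either sum. Thus (1) holds on average over the random DAG, and hence for one of its realizations.

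For the last claim we may assume $\mathrm{err}(\widehat Z)\le\pi$. Then $\mathbb E\sum_i(n-n_i)\le2kp$, so $\mathbb E\sum_in_i\pi_i\ge kp/6-2\pi kp$. Since $\pi\to0$ and $e_i\ge n_i\delta_i$, the claim follows from (1). ∎

### Proof of Theorem 3

Let $Z'$ differ from $Z$ in $h$ entries. Its objective minus that of $Z$ is a sum of $h$ independent terms, each with range $1$ and mean $-1/(2\sigma)$. By Hoeffding's inequality, this sum is nonnegative with probability at most $e^{-h/(2\sigma^2)}$. There are at most $p^{dp}$ candidates, so for $x>0$,
$$\mathbb P\Big(\sum_ie_i>2\sigma^2(dp\log p+x)\Big)\le e^{-x}.$$
Integrating over $x$ proves the bound. ∎

## C Proof of Corollary 1

Let $V$ be the reserved readout, with $\tau=2\sigma L$. Define
$$\tilde e_i=\sum_a\big[\widehat Z_{a,i}(1-V_{a,i})+(1-\widehat Z_{a,i})V_{a,i}\big],\qquad \hat e_i=\max\Big\{0,\Big\lceil\tilde e_i+\tau\sqrt{2n\log(2/\eta)}\Big\rceil\Big\}.$$
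Given the earlier readouts, $\tilde e_i$ has mean $e_i$ and is a sum of $n$ independent terms of range $2\tau$. Hoeffding's inequality gives $\mathbb P(e_i>\hat e_i)\le\eta$. Also $\mathbb E|\tilde e_i-e_i|\le\tau\sqrt n$, which gives the bound on $\mathbb E\hat e_i$.

Suppose that $e_i\le\hat e_i$. Write $s_{(j)}$ for the $j$-th largest safe score, and put
$$j^\star=\lfloor\alpha(m_i+1)\rfloor,\qquad j=\lfloor\alpha(n_i+1)\rfloor-2\hat e_i .$$
The selected and safe sets differ in $e_i$ elements. Hence $|n_i-m_i|\le e_i$, which yields $j+e_i\le j^\star$ and $j-e_i\ge j^\star-4\hat e_i$. For the same reason, the $j$-th largest selected score lies between $s_{(j+e_i)}$ and $s_{(j-e_i)}$. It therefore lies between $s_{(j^\star)}$ and $s_{(j^\star-4\hat e_i)}$, which are the two oracle thresholds. A union bound gives the coverage. ∎

## D Proofs of Propositions 1–3

### Proof of Proposition 1

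Treat the entries independently. Let $W$ be an entry, with mean $w\in[0,1]$, and put $\kappa=1/(2\sigma L)$. For $\xi\in\{-1,1\}^L$, write $\Lambda_r=\prod_{j\le r}(1+\kappa\xi_j)$. Given $W$, draw $\xi$ with probability
$$2^{-L}\big(1+W(\Lambda_L-1)\big).$$
These numbers sum to one. They are nonnegative because $|\Lambda_L-1|\le e^{1/(2\sigma)}-1\le1/\sigma$. The first $r$ coordinates have a law of the same form, so $\xi$ can be sampled sequentially.

Averaged over $W$, the law of $\xi$ is a mixture. With weight $w$ its coordinates are independent signs of mean $\kappa$, and otherwise they are independent fair signs. Set $V^r=\xi_r/\kappa$. Then
$$\mathbb E[V^r\mid\xi_1,\dots,\xi_{r-1}]=\frac{w\Lambda_{r-1}}{1-w+w\Lambda_{r-1}} .$$
This is zero when $w=0$. Since $\Lambda_{r-1}\ge1-\kappa L\ge1/2$, it lies in $[1-2b,1]$ when $w\ge1-b$. Different entries have independent vectors $\xi$, so they remain independent given the earlier readouts. ∎

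### Proof of Proposition 2

Let $F(i,J)=n^{-1}\sum_a\phi_{i,J}(Z_{a,\cdot})$, and let $\widehat F(i,J)$ be the same average computed from $V$.

Independence and multilinearity give $\mathbb E\phi_{i,J}(V_{a,\cdot})=\phi_{i,J}(\mathbb EV_{a,\cdot})$. On the unit cube, $\phi_{i,J}$ takes values in $[0,1]$, so it is $1$-Lipschitz in each coordinate. Each column of $Z$ has at most $k$ ones, and therefore $|\mathbb E\widehat F-F|\le(d+1)b\pi$.

Next, $|\phi_{i,J}(V_{a,\cdot})|\le3(1+\tau)^{d+1}$. Apply Hoeffding's inequality and a union bound over the at most $p^{d+1}$ pairs $(i,J)$. With probability at least $1-1/p$, all of them satisfy
$$|\widehat F-F|\le\zeta:=(d+1)b\pi+3(1+\tau)^{d+1}\sqrt{2(d+2)L/n}.$$

At any step of Algorithm 1, take the first unplaced gene in a topological order of the DAG from the hypothesis. All its parents are placed, so some available pair has $F\le n^{-1/2}$. The chosen pair thus has $F\le n^{-1/2}+2\zeta=\epsilon$. The output is acyclic because parents are placed before their children. ∎

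### Proof of Proposition 3

**Setup.** For row $a$, let $X_a=\{i:Z_{a,i}=1\}$, and let $F_a$ be the set of genes $i$ such that $(a,i)$ is a fault. The definition of a fault gives two facts:

- (F1) Every vertex of $X_a\setminus F_a$ has a parent in $X_a$.
- (F2) Every path from $X_a$ to its complement contains a vertex of $F_a$ after its first vertex.

Tolls only increase and $U$ only shrinks, so every set $U\cap\mathrm{Reach}(u)$ shrinks over time. The total number $M$ of probes satisfies $p\le M\le\min\{(d+1)p,\,p^2\}$.

Let $J_a$ count the probes at vertices of $X_a$ that are ever rejected. Let $\ell^a_v$ be the final tolls in row $a$, and put
$$S_a=|F_a|+J_a+\sum_{v\in X_a}\ell^a_v .$$
Steps 1–4 bound the error of row $a$ in terms of $S_a$. Steps 5 and 6 bound $\sum_aS_a$.

**Step 1 (The tests are accurate).** Each tested set is determined before its readout is used, and has at least $h$ elements. Its average deviates from its conditional mean by more than $t_h$ with probability at most $2e^{-\nu/(2\tau^2)}=2e^{-8L}$. There are at most $p^3L$ tests in all. With probability at least $1-1/p$, no such deviation occurs, and we work on this event from now on.

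The conditional mean lies between $|A\cap X_a|/|A|-b$ and $|A\cap X_a|/|A|$. Since $t_h\le1/16$, every active probe satisfies
$$\text{rejected}\ \Rightarrow\ \frac{|A\setminus X_a|}{|A|}>\theta,\qquad\text{surviving}\ \Rightarrow\ \frac{|A\setminus X_a|}{|A|}\le\theta+b+2t_h\le\frac14 .\tag{2}$$

**Step 2 (An invariant).** Say that $I(h)$ holds if $|U\cap\mathrm{Reach}(u)|<h$ for every vertex $u$ with a live probe.

We claim that $I(h)$ holds after round $h$. An inactive probe already had fewer than $h$ such vertices. For a surviving active probe, either its set $A$ is removed from $U$, or fewer than $h$ members of $A$ remain in $U$. This proves the claim.

In the first round $2h>p$, so $I(2h)$ holds at the start of every round. At termination $I(K)$ holds, trivially so if $K>p$.

**Step 3 (Few descendants remain).** We show that
$$I(h)\quad\Longrightarrow\quad|X_a\cap U|\le hS_a .\tag{3}$$
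Using (F1), give each vertex of $X_a\setminus F_a$ one parent in $X_a$. Since $H$ is acyclic, this makes $X_a$ a forest with at most $|F_a|$ roots. Let $c(v)$ be the current cost of the forest path from the root to $v$.

For $z\in[0,1)$, call a non-root $v$ a *crossing* if $\lfloor c(v)+z\rfloor$ exceeds the same quantity at its forest parent. For uniform $z$ this has probability at most $\ell_v$. Fix a value of $z$ with at most $\sum_{v\in X_a}\ell_v$ crossings.

Call a vertex *dead* if all its probes have been rejected. A vertex has more probes than children, so the dead vertices of $X_a$ have at most $J_a$ forest children.

Declare the roots, the crossings and the forest children of dead vertices to be *centers*. There are at most $S_a$ centers. Assign each vertex of $X_a$ to the nearest center on its path to the root, possibly itself.

A dead center receives only itself. Any other center $u$ has a live probe. A vertex assigned to $u$ is joined to it by a path with no further crossing, and that path has cost less than $1$. All vertices assigned to $u$ thus lie in $\mathrm{Reach}(u)$, and $I(h)$ says that fewer than $h$ of them lie in $U$. This proves (3).

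**Step 4 (The error in one row).** By (3), the number of missed descendants is at most
$$KS_a\le512\nu S_a\le32\nu S_a/\theta .$$

Consider a removal in round $h$. It takes at least $h$ vertices from a set $A$ with $|A|<2h$. By (2), at most $2h(\theta+b+2t_h)\le h/2$ of them lie outside $X_a$. So at least $h/2$ lie in $X_a$, and the number of false positives is at most $4(\theta+b+2t_h)$ times the number of true positives.

Let $x_h$ be the number of true positives removed in round $h$. Then $\sum_hx_h\le|X_a|$, and $x_h\le2hS_a$ by Step 2 and (3). Use the first bound when $h\ge\nu/\theta^2$, so that $t_h\le\theta$, and the second otherwise. Since $h$ runs over powers of two,
$$\sum_ht_hx_h\le\theta|X_a|+2\sqrt\nu\,S_a\sum_{h<\nu/\theta^2}\sqrt h\le\theta|X_a|+7\nu S_a/\theta .$$
The total number of errors in row $a$ is therefore at most
$$(12\theta+4b)|X_a|+88\nu S_a/\theta .\tag{4}$$

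**Step 5 (A fault spoils few probes).** A routing has $f(v)>0$ only when $\ell_v\le1$, so no toll ever exceeds $2$. Tolls start at $1/p$, and $1+y\ge2^y$ on $[0,1]$. Hence, for each $v$, the sum of $f(v)$ over all routings in a row is at most $L/\theta^2$.

By (2) and (F2), the routing that leads to the rejection of a probe in $X_a$ has $\sum_{v\in F_a}f(v)>\theta$. Thus $J_a\le L|F_a|/\theta^3$. Since $\sum_a|F_a|\le\epsilon np=\theta^5kp$,
$$\sum_a(|F_a|+J_a)\le2L\theta^2kp .\tag{5}$$

**Step 6 (Tolls on descendants stay small).** One routing raises the total toll by $\theta^2\sum_v\ell_vf(v)$. The sum is the average cost of the chosen paths, so the increase is at most $\theta^2$.

The routings made during screening depend only on $H$. They produce the same sets and the same tolls in every row, with total toll at most $1+\theta^2M$. Each gene belongs to at most $k$ of the sets $X_a$. These tolls therefore contribute at most $k(1+\theta^2M)$ to $\sum_a\sum_{v\in X_a}\ell_v^a$.

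A probe that is inactive during screening is never active again. An active probe with screening set $A$ survives in row $a$ only if $|A\cap X_a|\ge|A|/2$, by (2). Since $\sum_a|A\cap X_a|\le k|A|$, it survives in at most $2k$ rows. There are thus at most $2kML$ later routings over all rows together.

Finally, $\theta^2\ge\theta^5\ge\epsilon\ge1/p$, so $\theta^2M\ge1$. It follows that
$$\sum_a\sum_{v\in X_a}\ell^a_v\le k(1+\theta^2M+2\theta^2ML)\le4(d+1)L\theta^2kp .\tag{6}$$

**Step 7 (Combining).** By (5) and (6), $\sum_aS_a\le(4d+6)L\theta^2kp$. Summing (4) over rows and using $\sum_a|X_a|\le kp$ gives
$$\sum_ie_i\le kp\,\big(4b+12\theta+88(4d+6)\nu L\theta\big).$$
Since $\nu=16\tau^2L$, this is the claimed bound. ∎

## E Proof of Theorem 4

**Step 1 (Two independent screens).** Add independent $N(0,I-\Sigma_a)$ noise to row $a$, so that all entries have independent standard noise. Then add and subtract one independent standard Gaussian matrix. This gives two independent matrices with independent entries $N(\mu_{a,i},2)$.

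**Step 2 (Nearly unbiased labels).** Let $X\sim N(\mu,2)$. For an integer $j\ge1$, let $\omega$ be an independent sum of $2j$ independent uniform variables on $[-e/\Delta,e/\Delta]$. Put $W=1-e^{\omega^2}\cos(\omega X)$. Then
$$\mathbb EW=1-\mathbb E\cos(\omega\mu)=1-\left(\frac{\sin(e\mu/\Delta)}{e\mu/\Delta}\right)^{2j}.$$
This equals $0$ at $\mu=0$ and lies in $[1-e^{-2j},1]$ for $|\mu|\ge\Delta$. Also $|W|\le2e^{30j^2/\Delta^2}$. Applied independently to each entry, this construction gives a $(2e^{30j^2/\Delta^2},e^{-2j})$-readout.

**Step 3 (The surrogate).** Apply Step 2 to the first matrix with $j=\lfloor c_1\sqrt{\log n}\rfloor$, where $30(d+1)c_1^2/\Delta^2=\gamma/2$. Since $\pi\sqrt n\ge n^\gamma$ and $L=O(\log n)$, Proposition 2 gives
$$\epsilon/\pi=O\big(e^{-2c_1\sqrt{\log n}}+n^{-\gamma/2}\sqrt L\big).$$
Thus $\theta=(\epsilon/\pi)^{1/5}\le e^{-c_2\sqrt{\log n}}$ for some $c_2>0$ and all large $n$.

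**Step 4 (Decoding).** Apply Step 2 to the second matrix with $j=\lfloor c_3(\log n)^{1/4}\rfloor$, where $60c_3^2/\Delta^2=c_2/2$. Proposition 1 then gives readouts, independent of $H$, with
$$\tau^2=O\big(L^2e^{c_2\sqrt{\log n}/2}\big),\qquad b=O\big(e^{-2c_3(\log n)^{1/4}}\big).$$
By Proposition 3,
$$\mathrm{err}(\widehat Z)\le O(\pi)\Big(e^{-2c_3(\log n)^{1/4}}+L^4e^{-c_2\sqrt{\log n}/2}\Big)+2/p .$$
Since $1/p\le\pi n^{-1/2}$, the theorem follows with $c=c_3$. ∎

## F Open Directions

**The rate above the threshold.** We locate the threshold but not the best efficient rate beyond it. For $k=n$, Theorems 1 and 2 place the polynomial-time error exponent between $1/10$ and $1/2$, assuming the conjecture. The unrestricted exponent is $1$.

**Weaker noise assumptions.** The proof of Theorem 3 needs only independence and upper bounds on the two error rates. We do not know whether an efficient algorithm exists under those conditions alone, or under unknown dependence between genes.

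**Richer networks.** Our degree bound concerns an acyclic graph on the measured genes. Feedback loops and unmeasured mediators can violate this assumption. Corollary 1 then still guarantees coverage, but we have no bound on the width.
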